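# The Cost of Weakening a Shock: Adjoint and Alternating Descent as the Viscosity Vanishes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper counts the iterations that descent methods need in the unconstrained inverse design problem for a one-dimensional conservation law with small viscosity $\nu$. For uniformly convex fluxes with bounded second derivative, we consider all methods that add adjoint states, of total size polynomial in $1/\nu$, to a fixed initial guess. We prove that they need at least $c/(\nu\log(1/\nu))$ iterations to remove the shock issued from a downward jump of the guess. For the Burgers equation, with a guess and a target that each have one dominant shock, we prove that a version of the *alternating descent method* reduces the cost geometrically, at a rate independent of $\nu$, down to a power of $\nu$.

Alternating descent was proposed by Castro, Palacios and Zuazua [CaPa08], who adapted it to the viscous equation in [CaPa10]. Their experiments show it overtaking the classical adjoint method as $\nu$ decreases. They leave open the behavior of the adjoint states as $\nu\to0$ and the best choice of variations near a shock. Our aim is to prove such a separation and to find its cause.

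We consider

$$\partial_tu+\partial_xf(u)=\nu u_{xx}\quad\text{in }\mathbb R\times(0,1),\qquad u(\cdot,0)=a\in L^\infty(\mathbb R),\tag{1.1}$$

where $f$ is smooth and

$$f(0)=f'(0)=0,\qquad 1\le f''\le K.\tag{1.2}$$

Scaling and a change of frame reduce any time horizon, and any flux with $f''$ between two positive constants, to this form. The Burgers equation is the case $K=1$. We write $S_\nu a=u(\cdot,1)$, and $S_0a$ for the entropy solution at $t=1$. Given a bounded target $u^d$, the cost is

$$J_\nu(a)=\int_{\mathbb R}|S_\nu a-u^d|^2\,dx.$$

Let $P_\nu[a]g=p(\cdot,0)$, where

$$-\partial_tp-f'(u)p_x=\nu p_{xx},\qquad p(\cdot,1)=g.\tag{1.3}$$

The gradient of $J_\nu/2$ is $P_\nu[a](S_\nu a-u^d)$. This expression makes sense even when $J_\nu$ is infinite, and we then measure the error on bounded intervals.

We obtain three results.

* **A lower bound (Theorem 1).** For the methods described above, the error cannot fall a fixed amount below an explicit level, determined by the guess and the target, in fewer than $c/(\nu\log(1/\nu))$ iterations. Subject to the size restriction, this covers steepest descent with any line search, conjugate gradients, BFGS and Levenberg–Marquardt. The underlying estimate on the weakening of shocks has the optimal order in this class.
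* **The limit of steepest descent (Theorem 2).** For the Burgers equation we compute the limit of the whole iteration as $\nu$ and the step sizes tend to zero. The target must satisfy the Oleinik condition strictly, and the guess must be nondegenerate. The limit dynamics keeps every shock of the guess, and its error tends exactly to the level in Theorem 1.
* **Convergence of alternating descent (Theorem 3).** For the Burgers equation, under the one-shock hypothesis (H3), our version of the method reaches $J_\nu\le\delta$ in $O(\log(1/\delta))$ iterations. This holds uniformly in small $\nu$, for $\delta$ above a fixed power of $\nu$.

It is well known that the inviscid adjoint is constant on the characteristics that enter a shock ([BoJa98], [Ul03], [CaPa08]). Convergence of discrete adjoints at a fixed control is studied in [GiUl10]. The sets of inviscid inverse designs are described in [CoPe20], [EsZu20] and [LiZu22]. Descent methods are investigated numerically in [AlPo16], [GoZu17] and [LeZu16], and for Hamilton–Jacobi equations in [EsZu22]. We know of no earlier lower bound for this class of methods, and of no convergence rate for alternating descent.

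The induction behind Theorem 1 is modeled on the lower bounds of convex optimization, where each gradient uncovers one new coordinate [Ne04]. Here no hard example has to be constructed. A shock supplies one, because each viscous adjoint can reshape only a thin layer of the data absorbed by the shock.

Section 2 collects the facts we need on the state and its adjoint. Sections 3, 4 and 5 prove the three theorems. Section 6 compares the methods on examples.

## 2 Shock Intervals and Adjoint States

Throughout this section $\|a\|_\infty\le M$.

### 2.1 The Inviscid Case

Set

$$U^0(y)=\int_0^ya,\qquad V(y)=\frac{y^2}2+U^0(y),\qquad h[a]=V-V^{**},$$

where $V^{**}$ is the convex envelope of $V$. We call the components of $\{h[a]>0\}$ the *shock intervals* of $a$, and write $\Gamma[a]=\{h[a]=0\}$. Every downward jump of $a$ lies in a shock interval.

All minimizers of $y\mapsto V(y)-xy$ lie in $[x-M,x+M]$. Hence shock intervals have length at most $2M$, and $U^0-h[a]$ is $M$-Lipschitz. If $\ell_{y_1,y_2}$ denotes the affine interpolant of $V$ at $y_1,y_2$, then

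$$h[a](y)=\max_{y_1\le y\le y_2}\big(V-\ell_{y_1,y_2}\big)(y),\tag{2.1}$$

and it suffices to take $y_2-y_1\le2M$.

Let $L$ be the Legendre transform of $f$. The Hopf–Lax formula says that $S_0a=W'$, where

$$W(x)=\min_y\big[U^0(y)+L(x-y)\big].\tag{2.2}$$

For almost every $x$ the minimizer is $x-f'(S_0a(x))$, and it is nondecreasing in $x$.

By (1.2), $y\mapsto L(x-y)-y^2/2$ is concave. Thus $U^0-h[a]+L(x-\cdot)$ is concave on each shock interval, and it agrees with $U^0+L(x-\cdot)$ on $\Gamma[a]$. Consequently $U^0$ and $U^0-h[a]$ give the same $W$, and

$$x-f'(S_0a(x))\in\Gamma[a]\quad\text{for a.e. }x.\tag{2.3}$$

So each shock interval $I$ forces a shock of $S_0a$ across which $f'$ drops by at least $|I|$. For the Burgers equation, a shock with exactly two minimizers in (2.2) has strength $|I|$, and $I$ is its region of influence $(x^-,x^+)$ in the notation of [CaPa10]. For that equation $U^0-h[a]$ is the backward solution of [EsZu20].

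### 2.2 The Viscous Case

The solution of (1.1) is $u=U_x$, where

$$U_t+f(U_x)=\nu U_{xx},\qquad U(\cdot,0)=U^0.\tag{2.4}$$

Let $B$ be a Brownian motion, and let $dZ^y_t=f'(u(Z^y_t,t))\,dt+\sqrt{2\nu}\,dB_t$ with $Z^y_0=y$. Then

$$P_\nu[a]g(y)=\mathbb E\,g(Z_1^y)=\int g(x)\,\partial_xF(x,y)\,dx,\qquad F(x,y)=\mathbb P(Z^y_1\le x).\tag{2.5}$$

In particular, $P_\nu[a]$ does not increase the supremum norm. Integrating the Fokker–Planck equation shows that $(x,t)\mapsto\mathbb P(Z^y_t\le x)$ solves the linearization of (2.4),

$$\Phi_t+f'(u)\Phi_x=\nu\Phi_{xx},\tag{2.6}$$

with datum $\chi_{(y,\infty)}$.

For the Burgers equation, let $\rho_x$ be the probability measure with density proportional to $\exp((xy-V(y))/2\nu)$. The Hopf–Cole formula [Ho50] and its linearization give

$$m(x):=x-S_\nu a(x)=\int y\,d\rho_x(y),\qquad F(x,y)=\rho_x((y,\infty)).\tag{2.7}$$

Thus $m'(x)=\int\partial_xF(x,y)\,dy>0$. Since $|Z_1^y-y-\sqrt{2\nu}B_1|\le M$, both the law of $Z_1^y$ and $\rho_x$ have Gaussian tails of variance $2\nu$ beyond distance $M$ from $y$ and $x$, respectively.

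The rate in the next lemma is known ([ChDa25], [CiGo25]). We prove it because we need its dependence on $M$.

**Lemma 1.** *If $M\ge1$ and $0<\nu\le1$, then*

$$|U(x,1)-W(x)|\le\nu\log(C_0M^2/\nu),\qquad C_0=16e^{K/2}.$$

*Proof.* Fix $y$ and let $\delta=\nu/M^2$. As $L''\le1$, the function

$$U^0(y)+(t+\delta)L\Big(\frac{x-y}{t+\delta}\Big)+\nu\log\Big(1+\frac t\delta\Big)+\frac{K\nu}2$$

is a supersolution of (2.4). It dominates $U^0$ at $t=0$, because $\delta L(z/\delta)\ge M|z|-K\nu/2$. Using $(1+\delta)L(z/(1+\delta))\le L(z)$ and minimizing in $y$ gives the upper bound.

For the lower bound fix $x_0$. We have

$$U^0(y)\ge W(x_0)+\min_{|q|\le M}\big[q(y-x_0)+f(q)\big].$$

This follows from (2.2) when $x_0-y\in f'([-M,M])$, and it extends to all $y$ because $U^0$ is $M$-Lipschitz. Let $Q$ be a grid in $[-M,M]$ that contains $\pm M$, has mesh at most $\sqrt\nu$, and has at most $4M/\sqrt\nu$ points. Restricting the minimum to $Q$ raises it by at most $K\nu/2$. Hence

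$$\Theta(x,t)=W(x_0)-\frac{K\nu}2-2\nu\log\sum_{q\in Q}\exp\Big(-\frac{q(x-x_0)+(1-t)f(q)}{2\nu}\Big)$$

lies below $U^0$ at $t=0$. If $\langle\cdot\rangle$ denotes the average with these exponential weights, then $f''\ge1$ gives

$$\Theta_t+f(\Theta_x)-\nu\Theta_{xx}=f(\langle q\rangle)-\langle f(q)\rangle+\tfrac12\big(\langle q^2\rangle-\langle q\rangle^2\big)\le0.$$

Therefore $U(x_0,1)\ge\Theta(x_0,1)$, which is the lower bound. ∎

## 3 A Lower Bound for Adjoint Methods

In this section $f$ is any flux satisfying (1.2).

**Definition 1.** A finite or infinite sequence $a_0,a_1,\dots$ in $L^\infty(\mathbb R)$ is an *adjoint method of size* $\Lambda\ge1$ if

$$a_{n+1}=a_0+\sum_{k=0}^nP_\nu[a_k]\,g_{n,k},\qquad\sum_{k=0}^n\|g_{n,k}\|_\infty\le\Lambda.\tag{3.1}$$

*Remark 1.* The final data $g_{n,k}$ are otherwise arbitrary. They may come from any functional and from any number of cost evaluations. For steepest descent, nonlinear conjugate gradients, momentum methods and BFGS started from a multiple of the identity, $g_{n,k}$ is a multiple of $r_k=S_\nu a_k-u^d$. An exact Levenberg–Marquardt step is $-P(P^*P+\alpha)^{-1}r_k$ with $P=P_\nu[a_k]$, so it also has the form (3.1).

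For a bounded interval $\Omega$, define

$$J_*(a_0,\Omega)=\int_\Omega\operatorname{dist}\big(x-f'(u^d(x)),\,\Gamma[a_0]\big)^2\,dx.$$

**Theorem 1.** *Let $a_0,u^d\in L^\infty(\mathbb R)$ and $0<\nu\le1/2$. Every adjoint method of size $\Lambda$ starting from $a_0$ satisfies*

$$h[a_n]\ge h[a_0]-C\,n\,\nu\log(\Lambda/\nu)\quad\text{on }\mathbb R,\tag{3.2}$$

*where $C$ depends only on $K$ and $\|a_0\|_\infty$. Moreover, for every bounded interval $\Omega$ and every $\delta>0$ there is $c>0$, independent of $\nu$, $\Lambda$ and the method, such that*

$$\int_\Omega|S_\nu a_n-u^d|^2\,dx\ge\frac{J_*(a_0,\Omega)}{K^2}-\delta\qquad\text{for }1\le n\le\frac c{\nu\log(\Lambda/\nu)}.\tag{3.3}$$

The proof rests on a quantitative form of the constancy of the adjoint in a shock interval. It requires no regularity of the datum, so it applies to every iterate.

**Lemma 2.** *Let $\|a\|_\infty\le M$, with $M\ge1$ and $0<\nu\le1$. If $h[a]\ge\lambda$ on $[y_1,y_2]$, then*

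$$\big|P_\nu[a]g(y_2)-P_\nu[a]g(y_1)\big|\le\frac{2C_0M^2}\nu\,e^{-\lambda/2\nu}\,\|g\|_\infty.$$

*Proof.* Let $\tilde U$ solve (2.4) with datum $U^0-h[a]$, and put $E=\exp((U-\tilde U)/2\nu)$. The two data are $M$-Lipschitz and have the same $W$. Lemma 1 therefore gives $E(\cdot,1)\le C_0M^2/\nu$. Furthermore,

$$E_t+f'(U_x)E_x-\nu E_{xx}=\frac E{2\nu}\Big[f(\tilde U_x)-f(U_x)-f'(U_x)(\tilde U_x-U_x)-\tfrac12(\tilde U_x-U_x)^2\Big]\ge0.$$

The function $\Phi(x,t)=\mathbb P(Z_t^{y_1}\le x)-\mathbb P(Z_t^{y_2}\le x)$ solves (2.6) with datum $\chi_{(y_1,y_2)}\le e^{-\lambda/2\nu}E(\cdot,0)$. By the maximum principle,

$$\Phi(\cdot,1)\le C_0M^2\nu^{-1}e^{-\lambda/2\nu}.$$

The densities $k_i=\partial_xF(\cdot,y_i)$ satisfy $k_1(x')k_2(x)\le k_1(x)k_2(x')$ for $x<x'$. This is the Karlin–McGregor inequality [KaMc59]: two independent paths that end in reversed order have met, and can be exchanged after their first meeting. Hence $k_1-k_2$ changes sign only once, from positive to negative, and $\|k_1-k_2\|_{L^1}=2\sup\Phi(\cdot,1)$. Now apply (2.5). ∎

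*Proof of Theorem 1.* Write $h_k=h[a_k]$ and $M_0=\|a_0\|_\infty$. All iterates are bounded by $M=M_0+\Lambda$. Set

$$\lambda=\nu M_0+2\nu\log(2C_0\Lambda M^2/\nu^2)\le C\nu\log(\Lambda/\nu).$$

We prove by induction the following statement.

$(A_k)$ The oscillation of $a_k-a_0$ on each component of $\{h_0>k\lambda\}$ is at most $\nu$.

The case $k=0$ is trivial. Suppose $(A_k)$ holds, and let $I$ be such a component. On $I$ the function $V_0^{**}$ is affine, and $h_0=k\lambda$ at both endpoints. So $V_0$ exceeds its chord over $I$ by exactly $h_0-k\lambda$. Since $|I|\le2M_0$, the function $V_k-V_0$ differs from its own chord by at most $\nu M_0$. By (2.1),

$$h_k\ge h_0-k\lambda-\nu M_0\tag{3.4}$$

on $I$. This inequality is trivial where $h_0\le k\lambda$, so it holds on $\mathbb R$.

If $(A_0),\dots,(A_n)$ hold, then $h_k\ge\lambda-\nu M_0$ on $\{h_0>(n+1)\lambda\}$ for every $k\le n$. By Lemma 2 and (3.1), the oscillation of $a_{n+1}-a_0$ on a component of this set is at most

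$$2C_0\Lambda M^2\nu^{-1}e^{-(\lambda-\nu M_0)/2\nu}=\nu.$$

This closes the induction, and (3.4) gives (3.2).

We turn to (3.3). Let $t=Cn\nu\log(\Lambda/\nu)$. As $n\ge1$, we may take $C$ so large that $t$ also bounds the error in Lemma 1. By (2.3) and (3.2), for almost every $x$,

$$K|S_0a_n(x)-u^d(x)|\ge D_t(x):=\operatorname{dist}\big(x-f'(u^d(x)),\{h_0\le t\}\big).\tag{3.5}$$

We have $D_t\le M_0$, and $\int_\Omega D_t^2$ increases to $J_*(a_0,\Omega)$ as $t\downarrow0$.

By the Oleinik inequality, $m_\nu=x-S_\nu a_n$ and $m_0=x-S_0a_n$ are nondecreasing. Their primitives differ by at most $t$. Averaging over intervals of length $\sqrt t$ gives

$$m_0(x-\sqrt t)-2\sqrt t\le m_\nu(x)\le m_0(x+\sqrt t)+2\sqrt t.$$

Let $m^d=x-u^d$, and let $\mathcal T$ be truncation to $[-R,R]$ with $R=M_0+\|m^d\|_{L^\infty(\Omega)}$. Then

$$\|\mathcal Tm_\nu-\mathcal Tm_0\|_{L^1(\Omega)}\le(4R+2|\Omega|)\sqrt t.$$

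On $\Omega$ we have $|S_\nu a_n-u^d|\ge|\mathcal Tm_\nu-m^d|$, and (3.5) gives $|\mathcal Tm_0-m^d|\ge D_t/K$. The left side of (3.3) is thus at least $K^{-2}\int_\Omega D_t^2-C'\sqrt t$, with $C'$ depending only on $R$ and $|\Omega|$. Taking $t$ small proves (3.3). ∎

*Remark 2.* Let $[y_1,y_2]$ be contained in a shock interval of $a_0$. By (3.2) and (2.3), $S_0a_n$ keeps a shock across which $f'$ drops by at least $y_2-y_1$, as long as $Cn\nu\log(\Lambda/\nu)<\min_{[y_1,y_2]}h[a_0]$.

The next result shows that (3.2) has the right order, logarithm included, when $\Lambda$ is a positive power of $1/\nu$. The method it uses belongs to the class of Definition 1, but is not designed to decrease $J_\nu$.

**Proposition 1.** *Consider the Burgers equation with $a_0(y)=-\operatorname{sign}y$, so that $h[a_0](0)=1/2$. Let $\Lambda>10$ and $0<\nu\le1/2$. The method $a_{n+1}=a_0+P_\nu[a_n](\Lambda\operatorname{sign})$ satisfies*

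$$h[a_n]\le2\nu\qquad\text{for }n\ge\frac1{\nu\log(\Lambda/10)}.$$

*Proof.* Each $V_n$ is even. If $\rho^n$ denotes the measure $\rho_0$ associated with $a_n$, then (2.5) and (2.7) give

$$V_{n+1}'(y)=y-1+\Lambda\rho^n([-y,y]),\qquad y>0.$$

So on $(0,\infty)$ every $V_n'$ is increasing and at least $-1$. Put $\varepsilon=2\nu$, $\lambda=\varepsilon\log(\Lambda/10)$ and $y_n=\max(2-n\lambda,\varepsilon)$. We claim that $V_n'\ge1$ on $(y_n,\infty)$. This is clear for $n=0$.

Assume it for $n$ and let $z=y_{n+1}$, so that $z+\lambda\ge y_n$. Then $V_n(y)\le V_n(z)+z-y$ on $(0,z)$, while $V_n(y)\ge V_n(z)-\lambda+|y-z-\lambda|$ on $(z,\infty)$. Since $z\ge\varepsilon$, integration gives

$$\rho^n([-z,z])\ge(1+4e^{\lambda/\varepsilon})^{-1}\ge2/\Lambda,$$

which proves the claim for $n+1$.

Once $n\lambda\ge2$, the minimum of $V_n$ is attained in $[0,\varepsilon]$. As $V_n$ is even and convex on $(0,\infty)$, we get $h[a_n]\le V_n(0)-\min V_n\le\varepsilon$. ∎

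## 4 Vanishing Viscosity for Steepest Descent

From now on $f(u)=u^2/2$. We show that steepest descent with small steps stalls exactly at the level $J_*$. We use two hypotheses on the bounded functions $u^d$ and $a_0$.

**(H1)** The function $m^d(x)=x-u^d(x)$ is strictly increasing.

**(H2)** For every $x$, the function $y\mapsto V_0(y)-xy$ has at most two minimizers.

The first is the strict Oleinik condition. The second excludes shock mergers and centered compressions occurring exactly at $t=1$. Both allow infinitely many shocks.

Write $\mathcal M(x)=[m^d(x-),m^d(x+)]$. By (H1) there is a continuous nondecreasing function $X^d$ such that $X^d(z)=x$ if and only if $z\in\mathcal M(x)$.

The *cell* $A(y)$ is the shock interval of $a_0$ containing $y$, or $\{y\}$ if $y\in\Gamma[a_0]$. Let $b(y)$ be its midpoint, and let $X_0=(V_0^{**})'$. By monotonicity, for almost every $y$ the problem

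$$\partial_sX\in b(y)-\mathcal M(X),\qquad X(0,y)=X_0(y)\tag{4.1}$$

has a unique solution.

**Theorem 2.** *Assume (H1) and (H2). Consider the iteration*

$$a_{n+1}=a_n-\tau_n^\nu P_\nu[a_n](S_\nu a_n-u^d),$$

*where $\tau_n^\nu>0$, $\sum_n\tau_n^\nu=\infty$, and $\sup_n\tau_n^\nu\to0$ as $\nu\to0$. Set $a^\nu(s)=a_n$ for $\sum_{k<n}\tau_k^\nu\le s<\sum_{k\le n}\tau_k^\nu$. Then, for each $s\ge0$, as $\nu\to0$,*

$$a^\nu(s)\to a(s):=a_0+X(s,\cdot)-X_0,\qquad S_\nu a^\nu(s)\to S_0a(s)\quad\text{in }L^2_{loc}(\mathbb R).$$

*The limit satisfies $h[a(s)]=h[a_0]$ for all $s$. For every bounded interval $\Omega$,*

$$\lim_{s\to\infty}\int_\Omega|S_0a(s)-u^d|^2\,dx=J_*(a_0,\Omega).\tag{4.2}$$

*Proof.* *Step 1: Compactness.* Work on a bounded range of $s$. The iterates are bounded, since

$$\|a^\nu(s)\|_\infty+\|u^d\|_\infty\le e^s(\|a_0\|_\infty+\|u^d\|_\infty).$$

Let $m^\nu=x-S_\nu a^\nu(s)$. The descent direction is $\alpha^\nu-\beta^\nu$, where

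$$\alpha^\nu(s,y)=\mathbb E\,m^\nu(Z_1^y),\qquad\beta^\nu(s,y)=\mathbb E\,m^d(Z_1^y).$$

By (2.7), both functions are nondecreasing in $y$, and they stay at bounded distance from $y$. Thus $a^\nu(s)-a_0$ is bounded in $BV_{loc}$. Along a subsequence, $\alpha^\nu\rightharpoonup\alpha$ and $\beta^\nu\rightharpoonup\beta$ weakly-$*$ on bounded sets, and

$$a^\nu(s)\to a(s):=a_0+\int_0^sq\,d\sigma,\qquad q=\alpha-\beta,$$

in $L^2_{loc}$, uniformly in $s$. The corresponding functions $V$ converge locally uniformly. By (2.1), $h[a^\nu(s)]$ converges locally uniformly to $h(s,\cdot):=h[a(s)]$.

*Step 2: Conservation of $h$.* Lemma 2 gives $\partial_yq=0$ in the open set $\{h>0\}$. For almost every $s$ we also have $\partial_sV(s,y)=\int_0^yq(s,\cdot)$ for all $y$: this holds first for rational $y$, and then for all $y$ because $q$ is bounded. So, for almost every $s$, the function $\partial_sV(s,\cdot)$ is affine on each shock interval of $a(s)$.

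Fix $y$. By (2.1), $h(\cdot,y)$ is Lipschitz. Take a time $s$ as above at which it is differentiable and positive, and let $(y_1,y_2)$ be the shock interval of $a(s)$ containing $y$. The function $\sigma\mapsto(V-\ell_{y_1,y_2})(\sigma,y)$ touches $h(\cdot,y)$ from below at $s$, and has derivative zero there. Hence $\partial_sh(s,y)=0$. The derivative also vanishes almost everywhere on $\{h(\cdot,y)=0\}$.

Thus $h(s,\cdot)=h[a_0]$. It follows that

$$X(s,\cdot):=(V(s,\cdot)^{**})'=X_0+\int_0^sq\,d\sigma.$$

We must show that this function $X$ solves (4.1).

*Step 3: An equation for $X$.* Fix $s$ and a continuity point $y$ of $X(s,\cdot)$. By Laplace's method, $\rho_x$ concentrates on the minimizers of $z\mapsto V(s,z)-xz$. These lie to the left of $y$ if $x<X(s,y)$, and to its right if $x>X(s,y)$. By (2.7), $Z_1^y\to X(s,y)$ in probability, and $(m^\nu)^{-1}(y)\to X(s,y)$. This proves that $S_\nu a^\nu(s)\to S_0a(s)$ in $L^2_{loc}$, and that $\beta\in\mathcal M(X)$ almost everywhere.

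For $\psi\in C_c(\mathbb R)$, the formula for $m'$ after (2.7) gives

$$\int\mathbb E\big[\psi(Z_1^y)m^\nu(Z_1^y)\big]dy=\int\psi\,m^\nu\,(m^\nu)'\,dx=\int\psi\big((m^\nu)^{-1}(y)\big)\,y\,dy.$$

In the limit, $\int\psi(X)(\alpha-y)\,dy=0$ for almost every $s$ and all $\psi$. Therefore the mean of $\alpha$ on each nontrivial level interval of $X(s,\cdot)$ is the midpoint of that interval. Outside these intervals, $\alpha=y$ almost everywhere.

Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Apply this to $X(\cdot,y)$ and $X(\cdot,y')$ and use Fubini's theorem. For almost every $s$, we find that $q(s,\cdot)$ is constant on each level interval, as for sticky particles [NaSa09]. Let $I(s,y)$ be the closed level interval through $y$, and $c(s,y)$ its midpoint. We have shown that

$$\partial_sX\in c(s,y)-\mathcal M(X)\quad\text{a.e.}\tag{4.3}$$

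Choose a set $Y$ of full measure, containing no endpoint of a shock interval, such that for $y\in Y$ the path $X(\cdot,y)$ satisfies (4.3) and $X(s,y)\in\partial V(s,\cdot)^{**}(y)$ for all $s$. It suffices to impose the last property at rational times. Only points of $Y$ are used below. We have $A(y)\subset I(s,y)$. By (H2), points in different cells have different values of $X_0$.

*Step 4: Where paths can meet.* Suppose that $y<y'$ lie in different cells and that their paths first meet at time $s_1>0$, at the point $x_1$. We claim that

$$m^d\text{ is discontinuous at }x_1,\qquad X^d(z)=x_1\quad\text{for all }z\in\tfrac12\big(A(y)+A(y')\big).\tag{4.4}$$

For $s<s_1$ the two level intervals are distinct. Hence, for such $z$,

$$c(s,y)\le z\le c(s,y'),\qquad c(s,y')-c(s,y)\ge(y'-y)/2.$$

Suppose that $m^d$ is continuous at $x_1$, or that both paths lie strictly on one side of $x_1$ just before $s_1$. Then (4.3) shows that their distance increases just before $s_1$, which is impossible.

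If $z<m^d(x_1-)$, then $X(\cdot,y)$ is strictly decreasing just before $s_1$. Both paths then lie strictly to the right of $x_1$, which we have excluded. The case $z>m^d(x_1+)$ is symmetric. This proves (4.4).

*Step 5: Identification.* Put $e(y)=X^d(b(y))$. Suppose that the level set of $y$ at time $s$ contains more than one cell. Let $b_1<b_2$ be the infimum and supremum of $b$ on it.

For $z\in(b_1,b_2)$, consider the largest open interval centered at $z$ inside $I(s,y)$. It is not contained in a cell, since that cell would be the first or the last one, forcing $z\le b_1$ or $z\ge b_2$. So $z$ is the midpoint of two points in different cells whose paths have met. By (4.4), $X^d(z)$ is one of the countably many discontinuities of $m^d$. Being continuous, $X^d$ is therefore constant on $[b_1,b_2]$, with value $e(y)$.

This has two consequences. First, $c(s,y)$ is the mean of $b$ over $I(s,y)$, so $c(s,y)\in\mathcal M(e(y))$. The same is obvious when the level set is one cell. By (4.3), $|X(s,y)-e(y)|$ is nonincreasing in $s$. Second, (4.4) with $z=(b(y)+b(y'))/2$ shows that the path of $y$ can first meet that of another cell only at $e(y)$.

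Thus $c(s,y)=b(y)$ until the path reaches $e(y)$, and it remains there afterwards. Since $b(y)\in\mathcal M(e(y))$, it solves (4.1). By uniqueness, the whole family converges.

*Step 6: Large descent times.* By (H1), $X(s,y)$ tends monotonically to $e(y)$ as $s\to\infty$. In particular, $X(s,y)-y$ is bounded uniformly in $s$ and $y$. The inverse function $x-S_0a(s)(x)$ converges, for almost every $x$, to

$$\sup\{y:e(y)<x\}=\sup\{y:b(y)<m^d(x)\}.$$

This is a point of $\Gamma[a_0]$ nearest to $m^d(x)$. Dominated convergence gives (4.2). ∎

*Remark 3.* Under (H1) and (H2), the limit dynamics reaches the target if and only if each shock interval of the guess is contained in an interval $\mathcal M(x)$. If the guess has no shock interval, as for $a_0=0$, then $a(s,y)\to X^d(y)-y$. This is the backward entropy solution of [CoPe20] and [LiZu22].

## 5 Convergence of Alternating Descent

In this section, as in [CaPa10], the target and the guess have a single discontinuity. Let $u^d=w^-$ for $x<0$ and $u^d=w^+$ for $x>0$. Extend each $w^\pm$ to the other half-line by its value at $0$. A control is described by two profiles $a^\pm$ on $\mathbb R$ and a point $\varphi$:

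$$a^\varphi=a^-\chi_{(-\infty,\varphi)}+a^+\chi_{(\varphi,\infty)}.$$

**(H3)** The functions $w^\pm$ and $a_0^\pm$ are Lipschitz, and $a_0^\pm=w^\pm=w_\infty^\pm$ near $\pm\infty$, for some constants $w_\infty^\pm$. For some $\kappa\in(0,1)$,

$$\kappa\le1-(w^\pm)'\le\kappa^{-1},\qquad\kappa\le1+(a_0^\pm)'\le\kappa^{-1}.$$

The values of $w^\pm$ and $a_0^\pm$ lie in compact intervals $D^\pm$, and $\frac12(D^-+D^+)$ lies strictly above $D^+$ and strictly below $D^-$.

The last condition says that the jump dominates the variation of the profiles.

Fix $0<\tau\le\kappa$ and $M\ge1+\max\{|z|:z\in D^-\cup D^+\}$, and put $\mu=\nu^{1/4}$. An iteration has two substeps.

1. *Move the discontinuity.* Choose $\varphi_n$ minimizing $J_\nu(a_n^\varphi)$ over $|\varphi|\le M$, and set $a_n=a_n^{\varphi_n}$.
2. *Correct the profiles.* Compute $p_n=P_\nu[a_n](S_\nu a_n-u^d)$ and the shock interval $(x_n^-,x_n^+)$ of $a_n$ containing $\varphi_n$. With $\pi_n^-(y)=\min(y,x_n^--\mu)$ and $\pi_n^+(y)=\max(y,x_n^++\mu)$, set

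$$a_{n+1}^\pm=(1-\tau)a_n^\pm+\tau\,(a_n^\pm-p_n)\circ\pi_n^\pm.\tag{5.1}$$

As in [CaPa10], the second variation equals $-p_n$ away from the region of influence and is continuous away from $\varphi_n$. That work leaves the continuation inside the region open, and (5.1) is one choice. The margin $\mu$ is our addition, and it avoids the layers of $p_n$ at $x_n^\pm$. The compensating shift of $\varphi$ used in [CaPa10] is absorbed by the next line search.

**Theorem 3.** *Assume (H3), and let $\theta=1-\tau\kappa$. There are $C,c,\nu_0>0$ such that, for $0<\nu\le\nu_0$ and $0\le n\le c\log(1/\nu)$, the iterate $a_n$ is well defined and*

$$J_\nu(a_n)\le C\theta^n.$$

*In particular, there is $\sigma>0$ such that, for small $\nu$, every accuracy $\delta\in[\nu^\sigma,1/2]$ is reached in $O(\log(1/\delta))$ iterations, uniformly in $\nu$.*

*Proof.* We compare the method with an inviscid iteration. Constants do not depend on $n$ or $\nu$.

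*Step 1: The inviscid iteration.* Starting from $\bar a_0^\pm=a_0^\pm$, define

$$v_n^\pm(y)=y+\bar a_n^\pm(y),\qquad m_n^\pm=(v_n^\pm)^{-1},\qquad\bar a_{n+1}^\pm=(1-\tau)\bar a_n^\pm+\tau\,w^\pm\circ v_n^\pm\circ\bar\pi_n^\pm.$$

Here $\bar\pi_n^\pm$ is defined like $\pi_n^\pm$, with $m_n^\pm(0)$ in place of $x_n^\pm$. The values of $\bar a_n^\pm$ stay in $D^\pm$.

Omit the signs. Where $\bar\pi_n(y)=y$, we have

$$v_{n+1}'=\big(1-\tau(1-w'\circ v_n)\big)v_n'+\tau.$$

Elsewhere the same formula holds with $w'$ replaced by $0$. The right side is a convex combination of $v_n'$ and $1/(1-w'\circ v_n)$. Hence $\kappa\le v_n'\le\kappa^{-1}$ for all $n$.

Since $w^\pm$ is constant on the other half-line, dropping $\bar\pi_n^\pm$ changes the iteration by $O(\mu)$. For each $y$, the map $z\mapsto(1-\tau)z+\tau w(y+z)$ has derivative in $[0,\theta]$. Thus $\bar a_n(y)$ lies within $C(\theta^n+\mu)$ of the solution of $z=w(y+z)$. The final states $\bar u_n^\pm=S_0\bar a_n^\pm=\bar a_n^\pm\circ m_n^\pm$ therefore satisfy

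$$\|\bar u_n^\pm-w^\pm\|_\infty\le C(\theta^n+\mu).\tag{5.2}$$

In Steps 2–4 we fix $n$, often omit it, and take $\nu$ small. We assume that the $a^\pm$ are continuous and that, for some $E\ge1$,

$$\|a^\pm-\bar a^\pm\|_\infty\le\eta,\qquad\nu^{1/3}\le\eta\le\nu^{3/10},\qquad|a^\pm(y)-w_\infty^\pm|\le Ee^{\mp y}.\tag{5.3}$$

Note that $\eta=o(\mu)$. We will recover the two bounds on the profiles for $n+1$, with $C\eta$ and $CE$ in place of $\eta$ and $E$, where $C$ does not depend on $\eta$ or $E$.

*Step 2: The viscous state.* Fix $|\varphi|\le M$, and let $\bar V^\pm$ be the primitive of $v^\pm$ that vanishes at $\varphi$. Up to a constant, the function $V$ associated with $\bar a^\varphi$ is $\bar V=\min(\bar V^-,\bar V^+)$. The function

$$G(x)=\min_y(\bar V^+(y)-xy)-\min_y(\bar V^-(y)-xy)$$

has derivative $\bar u^+-\bar u^-\le-\gamma$, where $\gamma=\operatorname{dist}(D^-,D^+)>0$. Its zero $\xi=\xi(\varphi)$ is the inviscid shock position.

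We have $m^-(\xi)\le\varphi\le m^+(\xi)$, so $|\xi-\varphi|\le M-1$. By continuity, $\xi(\varphi)=0$ for some admissible $\varphi$. The relation $G(\xi)=0$ and the bounds on $(v^\pm)'$ show that $\varphi-m^-(\xi)$ and $m^+(\xi)-\varphi$ are comparable. Their sum is at least $\gamma$, so both are bounded below by a positive constant.

Choose $C_1\ge4/\kappa$ with $\gamma C_1\ge4M+2/\kappa$. Let $x\le\xi-C_1\eta$ and $y_0=m^-(x)$. For $|y-y_0|\ge C_1\eta$, using $|m^+(x)-y_0|\le2M$,

$$\bar V(y)-\bar V(y_0)-x(y-y_0)\ge\min\Big\{\frac\kappa2(y-y_0)^2,\ \gamma C_1\eta+\frac\kappa2(y-m^+(x))^2\Big\}\ge2\eta|y-y_0|.$$

For the function $V$ associated with $a^\varphi$, it follows that

$$V(y)-V(y_0)-x(y-y_0)\ge\eta|y-y_0|\qquad\text{if }|y-y_0|\ge C_1\eta.\tag{5.4}$$

The left side is $O(\nu)$ for $|y-y_0|\le\nu$. Since $\eta^2/\nu\ge\nu^{-1/3}$, we obtain

$$\int_{|y-y_0|\ge C_1\eta}(1+|y-y_0|)\,d\rho_x(y)\le\nu.\tag{5.5}$$

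The same argument applies to $x\ge\xi+C_1\eta$, with $y_0=m^+(x)$. By (2.7),

$$|S_\nu a^\varphi(x)-\bar u^\pm(x)|\le C\eta\qquad\text{if }\pm(x-\xi)\ge C_1\eta.\tag{5.6}$$

The maximum principle, with barriers proportional to $e^{\pm x+(M+1)t}$ and their time reversals, also gives

$$|S_\nu a^\varphi(x)-u^d(x)|+|p_n(x)|\le CEe^{-|x|}.\tag{5.7}$$

In particular, $J_\nu(a^\varphi)$ is finite. It is continuous in $\varphi$ by $L^1$ contraction, so $\varphi_n$ exists.

*Step 3: The line search.* For $x<-3M$, the measure $\rho_x$ conditioned on $(-\infty,-M)$ does not depend on $\varphi$. The complement of this half-line has mass at most $\exp(-(|x|-2M)^2/4\nu)$, and the second moment of $\rho_x$ about $x$ is bounded. The situation for $x>3M$ is symmetric. By (2.7), the part of $J_\nu(a^\varphi)$ coming from $|x|>3M$ varies with $\varphi$ by $O(\nu)$.

Together with (5.6), this gives

$$J_\nu(a^\varphi)=\text{const}+\int_0^{\xi(\varphi)}(\bar u^--\bar u^+)(\bar u^-+\bar u^+-2u^d)\,dx+O(\eta),$$

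where the constant is independent of $\varphi$. By the last condition in (H3), the integral is at least a positive multiple of $|\xi(\varphi)|$. It vanishes when $\xi(\varphi)=0$. Hence

$$|\xi(\varphi_n)|\le C\eta.\tag{5.8}$$

Take $\varphi=\varphi_n$ from now on. By (5.4), minimizers of $V(y)-xy$ for $x=\xi\pm C_1\eta$ are points of $\Gamma[a_n]$ within $C\eta$ of $m^\pm(0)$. Any point $y\in\Gamma[a_n]$ between them minimizes $V(y)-xy$ for some $|x-\xi|\le C_1\eta$. It differs from $\varphi$, where $V'$ jumps down. So $V'(y)=x$, and $y$ is again within $C\eta$ of $m^-(0)$ or $m^+(0)$. Since $\varphi$ lies between these two points and at a distance from them that is bounded below,

$$|x_n^\pm-m^\pm(0)|\le C\eta.\tag{5.9}$$

*Step 4: The adjoint.* Let $y\le x_n^--\mu$. Then $v^-(y)\le-\kappa\mu/2$, so the two points $x=v^-(y)\pm C_1\eta/\kappa$ lie to the left of both $0$ and $\xi-C_1\eta$. Apply (5.5) at these points and use $F(x,y)=\rho_x((y,\infty))$. We find that $Z_1^y$ lies between them with probability at least $1-2\nu$. Between them, (5.6) gives

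$$S_\nu a_n-u^d=\bar a^-(y)-w^-(v^-(y))+O(\eta).$$

By (2.5), it follows that $a^-(y)-p_n(y)=w^-(v^-(y))+O(\eta)$. The right profile is treated in the same way.

Combining this with (5.1) and (5.9), we obtain $\|a_{n+1}^\pm-\bar a_{n+1}^\pm\|_\infty\le C\eta$. The new profiles are continuous, and (5.7) gives their exponential bound with constant $CE$.

*Step 5: Conclusion.* By induction, there is $C_2>1$ such that (5.3) holds with $\eta=C_2^n\nu^{1/3}$ and $E=C_2^{n+1}$, as long as $\eta\le\nu^{3/10}$. Choose $c$ so that this condition and $\mu\le\theta^n$ both hold for $n\le c\log(1/\nu)$. Then (5.2) and (5.6)–(5.8) give

$$|S_\nu a_n(x)-u^d(x)|\le C\min\big(\theta^n,\ C_2^ne^{-|x|}\big)\qquad\text{for }|x|\ge C\theta^n.$$

The residual is bounded elsewhere. Hence $J_\nu(a_n)\le C\theta^n+C(n+1)\theta^{2n}\le C\theta^n$. ∎

## 6 Comparison of the Methods

Under (H3), a guess $a_0^\varphi$ has exactly one shock interval. The values of $x-u^d(x)$ cover the complement of $[-w^-(0),-w^+(0)]$. Theorems 1 and 3 therefore give the following separation.

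**Corollary 1.** *Consider the Burgers equation under (H3). Suppose that the shock interval of the guess $a_0^\varphi$ is not contained in $[-w^-(0),-w^+(0)]$, as happens whenever its shock at $t=1$ is stronger than that of the target. Then there is $\delta_0>0$ such that, for every $k>0$ and all small $\nu$:*

* *every adjoint method of size at most $\nu^{-k}$ starting from this guess needs at least $c_k/(\nu\log(1/\nu))$ iterations to reach $J_\nu\le\delta_0$;*
* *the method of Section 5 reaches $J_\nu\le\delta_0$ in a number of iterations bounded independently of $\nu$, and $J_\nu\le\nu^\sigma$ in $O(\log(1/\nu))$ iterations.*

Both counts leave out the cost evaluations made in line searches.

For an example, take $u^d=\chi_{(-\infty,0)}$. Let $a_0^-$ rise linearly from $1$ to $3/2$ on $[-4,-3]$, and let $a_0^+$ rise linearly from $-1/2$ to $0$ on $[3,4]$, both being constant elsewhere. Then (H3) holds. For $\varphi=-1/2$ the shock already arrives at the right place, with strength $2$ instead of $1$. Its shock interval is $(-3/2,1/2)$, and $J_*=1/12$ for $\Omega\supset(-1/2,1/2)$. So the obstruction persists when the position of the shock is correct.

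The experiment in [CaPa10] uses the guess $2\chi_{(-\infty,1/4)}$ and targets that converge in $L^2_{loc}$ to $\chi_{(-\infty,1/2)}$. The shock interval is $(-3/4,5/4)$. On the window $\Omega=(-6,6)$,

$$J_*=\frac13\Big(\frac14\Big)^3+\frac13\Big(\frac34\Big)^3=\frac7{48}.$$

Theorems 1 and 2 apply to this problem, posed on the whole line with the limit target. Theorem 3 does not, since this guess fails (H3).

*Remark 4.* Theorem 1 depends on the form (3.1). Smoothing the gradient, projecting onto active constraints and restarting from another guess all leave this class, as alternating descent does. Our results concern exact viscous states and adjoints, and we have not treated their finite difference approximations.
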